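# Least Squares in Softmax Gating Mixture of Experts: Minimax Rates without Separation and Root-$n$ Rates under Generic Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Known rates for estimating the experts of a softmax gating mixture of experts (MoE) by least squares hold at a fixed true parameter and require the model to be exactly correct. We remove both restrictions for experts that are analytic in their parameters. First, under an identifiability condition that we verify for standard networks, we determine the $L^2$ distance between two MoE functions up to constants, uniformly as experts collide. If $k$ experts are fitted and $\ell$ true experts are separated, the least squares estimator attains the minimax rate $n^{-1/(4(k-\ell)+2)}$, with no logarithmic factor. Second, we let the regression function be arbitrary and assume no identifiability. For an open, dense and prevalent set of regression functions, all fitted gating and expert parameters lie within $\mathcal O_P(n^{-1/2})$ of a best approximating mixture, for any fixed number of fitted experts.

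## 1. Introduction

A softmax gating MoE (Jacobs et al., 1991) averages several expert functions with weights that depend on the input. Nguyen, Ho and Rinaldo (2024), henceforth NHR, studied least squares estimation when the regression function is such a mixture. Their main result, Theorem 3.2, fixes a true mixture with distinct, strongly identifiable experts. It gives the rate $(\log n/n)^{1/2}$ for experts fitted once and $(\log n/n)^{1/4}$ for the others. The same rates appear in their extended study (Nguyen et al., 2025). The constants depend on the true mixture, and NHR leave the misspecified case open.

Later work has gone in other directions. Bariletto et al. (2026) obtain posterior rates for Gaussian MoE. Yan et al. (2025) derive minimax rates for a softmax-contaminated model. Closest to our uniform bounds, Nguyen et al. (2026) study how expert separation enters inverse inequalities for likelihood estimators. These works use the conditional distribution of the response, whereas here only its mean is informative. The oracle inequalities of He et al. (2026) and Ghosh et al. (2026) concern prediction.

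Outside the MoE literature, White (1981) proves root-$n$ rates for misspecified regression, assuming a unique minimizer and a nonsingular Hessian. Mendelson (2008) obtains fast excess risk bounds over nonconvex classes for targets away from those with several best approximations.

**Set-up.** We observe i.i.d. pairs
$$Y_i=g(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\qquad i=1,\dots,n,$$
where $g\in L^2(\mu)$ and $\varepsilon_i\sim\mathcal N(0,\nu)$ is independent of $X_i$, with $\nu>0$ fixed.

A mixing measure $G\in\mathcal G_k$ is specified by a list of at most $k$ atoms $(\beta_{0i},\beta_{1i},\eta_i)\in\Theta$, with repetitions allowed. Put
$$D_G(x)=\sum_i e^{\beta_{1i}^\top x+\beta_{0i}},\qquad \pi_i^G(x)=\frac{e^{\beta_{1i}^\top x+\beta_{0i}}}{D_G(x)},\qquad f_G(x)=\sum_i\pi_i^G(x)\,h(x,\eta_i).$$
The least squares estimator (LSE) $\widehat G_n$ is any measurable minimizer of $\sum_i(Y_i-f_G(X_i))^2$ over $\mathcal G_k$.

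**Challenges.**

**(C.1) Colliding experts.** When true experts approach each other, terms of many orders cancel, and the gates of the colliding experts become nearly invisible. The Taylor remainder must be compared with what survives these cancellations.

**(C.2) Singular population risk.** The class $\{f_G\}$ is in general nonconvex and singular. Minimizing parameters are not unique and the Hessian is degenerate, so the usual conditions for misspecified M-estimation fail.

**Overall contributions.** Table 1 summarizes the rates.

**1. A uniform inverse bound.** Theorem 3.2 gives a two-sided bound on $\|f_G-f_{G_*}\|$ with constants free of $G_*$. With Theorem 3.3, it determines the minimax rate of expert estimation. Corollary 3.4 recovers a corrected form of NHR's theorem without the logarithm.

**2. Ridge experts.** Proposition 4.1 verifies our identifiability condition for sigmoid, tanh, SiLU and tanh-form GELU experts.

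**3. Misspecified models.** Theorem 5.1 gives the rate $n^{-1/2}$ for all parameters, for almost every $g$ and every analytic expert.

*Table 1. Expert estimation rates of the LSE.*

| Regression function | NHR | This paper |
|---|---|---|
| $f_{G_*}$, all experts separated | $(\log n/n)^{1/4}$, pointwise | $n^{-1/4}$, uniform |
| $f_{G_*}$, $\ell$ experts separated | no uniform rate | $n^{-1/(4(k-\ell)+2)}$, minimax |
| $f_{G_*}$, no separation | no uniform rate | $n^{-1/(4k-2)}$, minimax |
| almost every $g\in L^2(\mu)$ | open | $n^{-1/2}$, to the set of minimizers |

**Practical implications.** The worst-case difficulty of expert estimation is governed by how many experts can collide. For a typical fixed regression function, however, neither a large $k$ nor the choice of analytic expert slows the rate.

**Outline.** Section 2 treats the regression function, Section 3 identifiable experts, Section 4 ridge experts and Section 5 misspecification. Section 6 concludes. Proofs are in Appendix A and counterexamples in Appendix B.

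**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and that of $L^2(\mu)$ for functions. We write $\|\varphi\|_{C^r(H)}$ for the supremum over $H$ of all partial derivatives of order at most $r$, in absolute value, and omit $H$ when it is the whole space. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $h,\mathcal X,\mu,\Theta,k,\nu$ and the separation level $\gamma$ below.

## 2. The Estimation Rate for the Regression Function

**Assumptions.** These hold throughout.

**(A.1)** The input space $\mathcal X\subset\mathbb R^d$ is bounded and $\mu$ has a Lebesgue density. Moreover $\Theta=I\times B\times\Omega$, where $I\subset\mathbb R$, $B\subset\mathbb R^d$ and $\Omega\subset\mathbb R^q$ are compact semialgebraic sets with nonempty interiors.

**(A.2)** The real-analytic map $\eta\mapsto h(x,\eta)$ extends to a bounded holomorphic function on a complex neighborhood of $\Omega$, measurably in $x$. The neighborhood and the bound do not depend on $x$.

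Assumption (A.2) covers polynomial experts and networks of any depth with real-analytic activations.

**Theorem 2.1.** *There is a random variable $Z_n\ge0$ with $\mathbb EZ_n^2\lesssim(1+\|g\|^2)/n$ such that, almost surely, for all $G\in\mathcal G_k$,*
$$\|f_{\widehat G_n}-g\|^2-\|f_G-g\|^2\le Z_n\|f_{\widehat G_n}-f_G\|.\tag{1}$$
*Consequently,*
$$\|f_{\widehat G_n}-f_G\|\le 2\|g-f_G\|+Z_n.\tag{2}$$

The proof is in Appendix A.1. It follows the resolution of singularities method of Watanabe (2009), and we use the theorem only as a tool.

## 3. Identifiable Experts

To treat general and ridge experts together, write
$$h(x,\eta)=\psi(x,A(x)\eta),\qquad A(x)\in\mathbb R^{p\times q}.$$
We require three properties of this representation.

- The function $\psi(x,\cdot)$ is smooth, and each derivative is bounded on compact sets uniformly in $x$.
- For each $u\ne0$, we have $A(x)u\neq0$ for $\mu$-almost every $x$.
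- The entries of $A$ lie in a ring of the form $\sum_{t=1}^s\mathbb R[x]\phi_t$, where $\phi_1=1,\phi_2,\dots,\phi_s$ are bounded measurable functions.

The basic choice is the identity matrix with $s=1$. For ridge experts we take $A(x)=(x^\top,1)$, which absorbs the relation $\partial_ah=x\,\partial_bh$.

**Definition 3.1 ($r$-identifiability).** The expert $h$ is *$r$-identifiable* if it has such a representation for which, for any distinct $\eta_1,\dots,\eta_J\in\Omega$ with $J\le2k$, the functions
$$x^\alpha e^{\lambda^\top x}\phi_t(x)\,\partial_z^\tau\psi(x,A(x)\eta_j),\qquad \alpha\in\mathbb N^d,\ \lambda\in B+B,\ t\le s,\ |\tau|\le r,\ j\le J,$$
are linearly independent in $L^2(\mu)$. Here $z$ denotes the second argument of $\psi$.

For the basic choice and $r=2$, this strengthens NHR's strong identifiability by allowing exponential factors and all powers of $x$. Some strengthening is necessary: Appendix B gives a strongly identifiable expert that cannot be recovered from $f_G$.

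**Loss functions.** The *routing distribution* at input $x$ is $P_{G,x}=\sum_i\pi_i^G(x)\delta_{\eta_i}$. With $W_r$ the Wasserstein distance of order $r$, define
$$\mathcal W_r(G,G_*)=\sup_{x\in\mathcal X}W_r(P_{G,x},P_{G_*,x}),$$
$$\mathcal S_r(G,G_*)=\sup_{x\in\mathcal X}\ \sup_{\|\varphi\|_{C^r}\le1}\Big|\int\varphi(A(x)\eta)\,d(P_{G,x}-P_{G_*,x})(\eta)\Big|.$$
Let $d_H(G,G_*)$ be the Hausdorff distance between the two sets of expert parameters. The gates are bounded below, so $d_H\lesssim\mathcal W_r$.

For $\gamma>0$, we consider two kinds of classes $\mathcal K\subset\mathcal G_k$, each with an *order* $r$.

- The class $\mathcal K_\ell(\gamma)$, for $1\le\ell\le k$, consists of the measures having $\ell$ expert parameters at mutual distances at least $\gamma$. Its order is $r=2(k-\ell)+1$. Note that $\mathcal K_1(\gamma)=\mathcal G_k$.
- The class $\mathcal K_{\rm sep}(\gamma)$ consists of the measures in which any two expert parameters are equal or at least $\gamma$ apart. Its order is $r=2$.

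**Theorem 3.2.** *Let $\mathcal K$ be one of these classes, let $r$ be its order, and let $h$ be $r$-identifiable. Uniformly over $G_*\in\mathcal K$ and $G\in\mathcal G_k$,*
$$\|f_G-f_{G_*}\|\asymp\mathcal S_r(G,G_*)\gtrsim\mathcal W_r(G,G_*)^r.\tag{3}$$
*Hence, uniformly over $G_*\in\mathcal K$ and $g\in L^2(\mu)$,*
$$\mathbb E\,\mathcal W_r(\widehat G_n,G_*)\lesssim\big(n^{-1/2}+\|g-f_{G_*}\|\big)^{1/r}.\tag{4}$$

**Theorem 3.3.** *Suppose that the interior of $\Omega$ contains $\ell$ points at mutual distances greater than $\gamma$. Then*
$$\inf_{\overline G_n}\ \sup_{G_*\in\mathcal K_\ell(\gamma)}\mathbb E_{g=f_{G_*}}\,d_H(\overline G_n,G_*)\gtrsim n^{-1/(4(k-\ell)+2)},$$
*where the infimum is over all estimators.*

The proofs are in Appendices A.2 and A.3. We make two remarks.

**(i)** The bounds match for both $d_H$ and $\mathcal W_r$, and the LSE attains them without knowing $\ell$ or $\gamma$. Over all of $\mathcal G_k$ the rate is $n^{-1/(4k-2)}$. Thus the pointwise rate $n^{-1/4}$ fails to be uniform already for $k=2$.

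**(ii)** The exponent is the one found by Heinrich and Kahn (2018) for classical finite mixtures. The classes $\mathcal K_\ell(\gamma)$ and the use of polynomial interpolation follow Wu and Yang (2020). The new point is that a conditional mean determines the whole routing distribution to the same accuracy, although the weights are unknown functions of the input.

We next recover NHR's loss. Let $G_*$ have $k_*$ atoms. Let $\mathcal A_j$ index the atoms of $G$ whose $(\beta_{1i},\eta_i)$ is closest to $(\beta_{1j}^*,\eta_j^*)$; these are the Voronoi cells of Manole and Ho (2022). With $r_j=\min(|\mathcal A_j|,2)$, the loss is
$$\mathcal D_1(G,G_*)=\sum_j\Big|\sum_{i\in\mathcal A_j}e^{\beta_{0i}}-e^{\beta_{0j}^*}\Big|+\sum_j\sum_{i\in\mathcal A_j}e^{\beta_{0i}}\big(\|\beta_{1i}-\beta_{1j}^*\|^{r_j}+\|\eta_i-\eta_j^*\|^{r_j}\big).$$
Let $G^t$ be obtained by adding $t\in\mathbb R^{1+d}$ to every $(\beta_{0i},\beta_{1i})$. This leaves $f_G$ unchanged.

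**Corollary 3.4.** *Let $h$ be $2$-identifiable, let $G_*$ have distinct experts, and let $k_*\le k<2k_*$. With a constant depending on $G_*$, every $G\in\mathcal G_k$ satisfies*
$$\inf_t\mathcal D_1(G^t,G_*)\lesssim\|f_G-f_{G_*}\|.$$
*If $g=f_{G_*}$, then $\inf_t\mathcal D_1(\widehat G_n^t,G_*)=\mathcal O_P(n^{-1/2})$.*

The proof is in Appendix A.4. NHR state their bound for all $k$, but Appendix B shows that the restriction $k<2k_*$ cannot be dropped. Theorem 3.2 has no such restriction.

## 4. Ridge Experts

Let $\eta=(a,b)\in\mathbb R^d\times\mathbb R$. We assume that $a\ne0$ on $\Omega$ and that $\Omega\cap(-\Omega)=\emptyset$. This excludes constant experts and the sign symmetry of the activations.

**Proposition 4.1.** *The following experts are $r$-identifiable for every $r$.*

**(a)** *$\sigma(a^\top x+b)$, where $\sigma$ is sigmoid, tanh or SiLU, provided that $\|a\|\ge4\sqrt k\,\mathrm{diam}(B)$ on $\Omega$.*

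**(b)** *$\sigma(a^\top x+b)$, where $\sigma(z)=z\cdot\mathrm{sigmoid}(c_1z+c_3z^3)$ with $c_1,c_3>0$. This includes the tanh form of GELU.*

**(c)** *$\sigma(a^\top x/\|x\|+b)$, where $\sigma$ is sigmoid, tanh or SiLU, provided that $d\ge2$ and $\inf_{\mathcal X}\|x\|>0$.*

The proof is in Appendix A.5. Parts (b) and (c) allow any gate range $B$. In part (a), some condition relating expert slopes to $B$ is necessary for the sigmoid (Appendix B).

## 5. Misspecified Models

We now assume only (A.1) and (A.2). For $g\in L^2(\mu)$, let $\overline{\mathcal G}(g)$ be the set of parameter lists minimizing $\|f_G-g\|$ over $\mathcal G_k$.

For two lists of equal length, let $\rho(G,G')$ be the Euclidean distance between the full parameter vectors, truncated at $1$. For lists of different lengths, put $\rho(G,G')=1$. This loss contains every gating and expert parameter to the first power.

**Theorem 5.1.** *There are an open set $\mathcal O\subset L^2(\mu)$ and a finite-dimensional space $V$ of polynomials with the following properties. For every $g_0\in L^2(\mu)$, we have $g_0+v\in\mathcal O$ for Lebesgue-almost every $v\in V$. For every $g\in\mathcal O$:*

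**(a)** *All members of $\overline{\mathcal G}(g)$ have the same regression function $\bar f$.*

**(b)** *There is $C_g<\infty$ such that, for all $n$,*
$$\mathbb E\,\rho\big(\widehat G_n,\overline{\mathcal G}(g)\big)^2\le\frac{C_g}n,\qquad \mathbb E\|f_{\widehat G_n}-g\|^2-\|\bar f-g\|^2\le\frac{C_g}n.$$

**(c)** *$\sqrt n\,(f_{\widehat G_n}-\bar f)$ converges in distribution in $L^2(\mu)$ to a centered, possibly degenerate, Gaussian element of a finite-dimensional subspace.*

The proof is in Appendix A.6.

**(i)** The set $\mathcal O$ is dense. It is also prevalent, which is the infinite-dimensional notion of "almost every" due to Hunt et al. (1992). An exceptional set is unavoidable: for $k=1$, $h(x,\eta)=\eta^3$, $\Omega=[-1,1]$ and $g=0$, the LSE is the truncated cube root of the sample mean and has order $n^{-1/6}$.

**(ii)** The theorem covers linear experts, input-independent experts and deep analytic networks. NHR report rates slower than any polynomial for the first two. There is no conflict, since they take $g=f_{G_*}$ and measure the distance to one representation $G_*$. If $h$ is $r$-identifiable for some $r$, all minimizers share the same experts (Step 1 of Appendix A.2), and each is estimated at rate $n^{-1/2}$.

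**(iii)** Generic linear perturbations of a tame optimization problem give quadratic growth and an active manifold. This principle is due to Bolte et al. (2011) and Drusvyatskiy et al. (2016). The generic regularity of fibers that we use is in the spirit of Ioffe (2008). We prove the versions needed. Our contribution is to reduce the MoE problem to this finite-dimensional setting, and to show that with high probability the fitted function lies exactly on the active manifold.

## 6. Conclusions

For identifiable analytic experts, the LSE attains the minimax rate of expert estimation. For all analytic experts, it converges to the set of best approximations at the parametric rate for almost every regression function.

**Limitations.**

**(L.1)** Our constants are not explicit, and $C_g$ is not uniform in $g$.

**(L.2)** Analyticity is stronger than the smoothness assumed by NHR and excludes ReLU. The exact GELU is covered by Theorem 5.1 but not by Proposition 4.1.

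**Future directions.** It remains to quantify the dependence on $d$ and $k$, and to find uniform rates for sigmoid ridge experts with a wide gate range.

## References

- Bariletto, N., Nguyen, H., Ho, N., Rinaldo, A. (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.
- Bierstone, E., Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Bolte, J., Daniilidis, A., Lewis, A. (2011). Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* 36.
- Drusvyatskiy, D., Ioffe, A., Lewis, A. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.
- Evans, S., Matsen, F. (2012). The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *JRSS B* 74.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10.
- Ghosh, S., Nguyen, H., Rinaldo, A. (2026). Sparsity saves compute, not samples. arXiv:2610.15039.
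- He, S., Yang, B., Hu, J., Gao, Z., Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
- Heinrich, P., Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
- Hunt, B., Sauer, T., Yorke, J. (1992). Prevalence. *Bull. AMS* 27.
- Ioffe, A. (2008). Critical values of set-valued maps with stratifiable graphs. *Proc. AMS* 136.
- Jacobs, R., Jordan, M., Nowlan, S., Hinton, G. (1991). Adaptive mixtures of local experts. *Neural Comput.* 3.
- Manole, T., Ho, N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*.
- Mendelson, S. (2008). Obtaining fast error rates in nonconvex situations. *J. Complexity* 24.
- Micchelli, C. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.* 10.
- Nguyen, H., Ho, N., Rinaldo, A. (2024). On least square estimation in softmax gating mixture of experts. *ICML*.
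- Nguyen, H., Ho, N., Rinaldo, A. (2025). Convergence rates for softmax gating mixture of experts. arXiv:2503.03213.
- Nguyen, H., Le, D., Rinaldo, A., Ho, N. (2026). When does sparse routing help? arXiv:2611.01602.
- van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge.
- van der Vaart, A., Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge.
- White, H. (1981). Consequences and detection of misspecified nonlinear regression models. *JASA* 76.
- Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Yan, F., Nguyen, H., Le, D., Akbarian, P., Ho, N., Rinaldo, A. (2025). On minimax estimation of parameters in softmax-contaminated mixture of experts. arXiv:2505.18455.

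## A. Proofs of Main Results

### A.1 Proof of Theorem 2.1

Place all parameter lists in one Euclidean space by padding with zeros and appending the length as a coordinate. They form a compact semialgebraic set $\mathbb T$. By (A.2) and Cauchy's estimates, $\theta\mapsto f_\theta$ is real-analytic near $\mathbb T$, as a map into the bounded measurable functions with the supremum norm. Let
$$\mathcal U=\Big\{\frac{f_\theta-f_{\theta'}}{\|f_\theta-f_{\theta'}\|}:\ \theta,\theta'\in\mathbb T,\ \|f_\theta-f_{\theta'}\|>0\Big\}.$$

**Lemma A.1.** *After deleting a $\mu$-null set, $\mathcal U$ is bounded in the supremum norm, and its $\epsilon$-covering numbers in that norm are bounded by a polynomial in $1/\epsilon$.*

*Proof.* For $\omega=(\theta,\theta')$, put $u(\omega)=f_\theta-f_{\theta'}$ and $N(\omega)=\|u(\omega)\|^2$. Cover $\mathbb T^2$ by finitely many compact subsets of open balls on which $u$ is analytic. Discard the balls on which $N\equiv0$.

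A nonzero analytic function on a connected analytic manifold becomes locally a monomial times a nonvanishing analytic function, after composition with a proper surjective analytic map $\varpi$ (Bierstone and Milman, 1988, Section 4). Since $N\ge0$, in local coordinates
$$N\circ\varpi(w)=w^{2\kappa}b(w),\qquad b>0.$$
Thus $\|u\circ\varpi(w)\|\lesssim|w_i|^{\kappa_i}$ for each $i$. The Taylor coefficient of $w^\alpha$ in $u\circ\varpi$ therefore vanishes almost everywhere unless $\alpha\ge\kappa$ coordinatewise.

Off a null set, $u\circ\varpi=w^\kappa a(w)$, where $a$ is analytic in the supremum norm and $\|a\|^2=b$. The corresponding elements of $\mathcal U$ are $\pm a(w)/\sqrt{b(w)}$. By properness, finitely many small closed coordinate cubes suffice. So $\mathcal U$ lies in a finite union of Lipschitz images of cubes. ∎

Let $\mathbb P_n$ and $\mathbb P$ be the empirical and population laws of $(X,Y)$, and set
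$$Z_n=\sup_{u\in\mathcal U,\ \theta,\theta'\in\mathbb T}\big|(\mathbb P_n-\mathbb P)\,u(X)\big(2Y-f_\theta(X)-f_{\theta'}(X)\big)\big|.$$
By Lemma A.1, this class is separable, has envelope $C(1+|Y|)$, and has polynomial uniform covering numbers relative to that envelope. For such a class, $n\,\mathbb EZ_n^2$ is at most a constant times the second moment of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1).

Write $\hat f=f_{\widehat G_n}$. The function
$$(Y-\hat f)^2-(Y-f_G)^2=(f_G-\hat f)(2Y-f_G-\hat f)$$
has nonpositive empirical mean, which gives (1). The left side of (1) is at least $\|\hat f-f_G\|^2-2\|\hat f-f_G\|\,\|g-f_G\|$, which gives (2). ∎

### A.2 Proof of Theorem 3.2

For compact $\Lambda\subset\mathbb R^d$, let $\mathcal E_M(\Lambda)$ be the set of functions $\sum_{l=1}^Mp_l(x)e^{\lambda_l^\top x}$ with $\lambda_l\in\Lambda$ and polynomials $p_l$ of degree at most $M$.

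**Lemma A.2.** *Every sequence of nonzero $e_n\in\mathcal E_M(\Lambda)$ has a subsequence along which $e_n/\|e_n\|$ converges, locally uniformly on $\mathbb C^d$, to a nonzero member of some $\mathcal E_{M'}(\Lambda)$.*

*Proof.* We may assume that the frequencies converge, $\lambda_l^n\to\lambda_l$. For any coordinate indices $u_1,\dots,u_M$,
$$\prod_{l=1}^M(\partial_{u_l}-\lambda^n_{l,u_l})^{M+1}e_n=0.\tag{5}$$
Taking all $u_l$ equal gives, in each coordinate, a monic differential equation of order $L=M(M+1)$ with bounded coefficients.

Let $\kappa_n$ be the largest $|\partial^\alpha e_n(0)|$ with all $\alpha_u<L$. By recursion, $|\partial^\alpha e_n(0)|\le\kappa_nC^{|\alpha|}$ for all $\alpha$. Hence $\kappa_n>0$, and by Montel's theorem a subsequence of $e_n/\kappa_n$ converges to an entire function $e\ne0$.

The limit satisfies (5) with $\lambda_l$ in place of $\lambda_l^n$. The coordinatewise equations show that $e$ is a finite sum $\sum_\lambda p_\lambda(x)e^{\lambda^\top x}$. If $\lambda$ differs from every $\lambda_l$, choose $u_l$ with $\lambda_{u_l}\ne\lambda_{l,u_l}$. The operator in (5) preserves each frequency and is injective on $\mathbb R[x]e^{\lambda^\top x}$, so $p_\lambda=0$. Finally, $\|e\|>0$ because $\mu$ has a density, so we may renormalize. ∎

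For a pair $G,G_*$, define the signed measure
$$Q_x=D_G(x)D_{G_*}(x)\,(P_{G,x}-P_{G_*,x}).$$
Its masses are exponential sums in $x$ with a common set of at most $k^2$ frequencies in $B+B$. Also $D_GD_{G_*}\asymp1$ on $\mathcal X$.

The bound $\|f_G-f_{G_*}\|\lesssim\mathcal S_r$ follows by taking $\varphi$ to be $\psi(x,\cdot)$ times a fixed cutoff.

Suppose that the reverse bound fails. Then there are $G_n\in\mathcal G_k$ and $G_n^*\in\mathcal K$ with $\mathcal S_r(G_n,G_n^*)>0$ and
$$\|f_{G_n}-f_{G_n^*}\|\big/\mathcal S_r(G_n,G_n^*)\to0.\tag{6}$$
Pass to a subsequence along which the list lengths are constant and all parameters converge.

**Step 1: Clusters.** Let $\xi_1,\dots,\xi_J$ be the distinct limits of the expert parameters. Cluster $j$ consists of the experts, from either list, that tend to $\xi_j$.

Since $\mathcal S_r\le2$, the two limiting regression functions agree. For the limiting pair this reads $\sum_jQ_x(\{\xi_j\})h(x,\xi_j)=0$, so $Q_x=0$ by Definition 3.1. Gates are positive, so every cluster contains an atom of each list.

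If $\mathcal K=\mathcal K_\ell(\gamma)$, then $J\ge\ell$, and each cluster has at most $2(k-\ell+1)=r+1$ points. If $\mathcal K=\mathcal K_{\rm sep}(\gamma)$, each cluster eventually contains exactly one expert value of $G_n^*$.

**Step 2: Moments control smooth test functions.** Let $Q^j_{n,x}$ be the restriction to cluster $j$ of the signed measure of $(G_n,G_n^*)$. For $|\tau|\le r$, the ring assumption gives
$$\int\big(A(x)(\eta-\xi_j)\big)^\tau dQ^j_{n,x}(\eta)=\sum_te_{n,j,\tau,t}(x)\phi_t(x),\qquad e_{n,j,\tau,t}\in\mathcal E_M(B+B),\tag{7}$$
with $M$ fixed. Put $m_n=\max_{j,\tau,t}\|e_{n,j,\tau,t}\|$. By Lemma A.2, the moments (7) are $\mathcal O(m_n)$ uniformly on $\mathcal X$.

Let $H$ be the convex hull of the image of cluster $j$ under $A(x)$. We claim that, uniformly in $x$ and $\varphi$,
$$\Big|\int\varphi(A(x)\eta)\,dQ^j_{n,x}(\eta)\Big|\lesssim m_n\|\varphi\|_{C^r(H)}.\tag{8}$$

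For $\mathcal K_\ell(\gamma)$, let $y_0,\dots,y_m$ be the image points, where $m\le r$ and repetitions are allowed. The Kergin polynomial
$$\varphi(y_0)+\sum_{l=1}^m\int_{s\in[0,1]^l,\ \sum s_i\le1}D^l\varphi\Big(y_0+\sum_{i=1}^ls_i(y_i-y_0)\Big)[z-y_0,\dots,z-y_{l-1}]\,ds$$
agrees with $\varphi$ at each $z=y_i$ (Micchelli, 1980). It has degree at most $r$, and its coefficients in powers of $z-A(x)\xi_j$ are $\mathcal O(\|\varphi\|_{C^r(H)})$. This proves (8).

For $\mathcal K_{\rm sep}(\gamma)$, let $\eta^*$ be the true expert in the cluster, and expand $\varphi$ to first order at $A(x)\eta^*$. The affine part is controlled by (7). Since $Q^j_{n,x}$ is nonnegative away from $\eta^*$, the remainder contributes at most
$$C\|\varphi\|_{C^2(H)}\int\|A(x)(\eta-\eta^*)\|^2\,dQ^j_{n,x}(\eta).$$
This integral is a bounded combination of the moments (7), so (8) holds again.

Summing (8) over $j$ gives $\mathcal S_r(G_n,G_n^*)\lesssim m_n$. In particular $m_n>0$.

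**Step 3: The regression function controls the moments.** Expand $\psi(x,\cdot)$ to order $r$ at $A(x)\xi_j$. The remainder has $C^r(H)$ norm $o(1)$, uniformly in $x$. Applying (8) to it gives, uniformly on $\mathcal X$,
$$D_{G_n}D_{G_n^*}(f_{G_n}-f_{G_n^*})=\sum_{j,\tau,t}\frac{e_{n,j,\tau,t}(x)\,\phi_t(x)}{\tau!}\,\partial_z^\tau\psi(x,A(x)\xi_j)+o(m_n).$$
Divide by $m_n$. By Lemma A.2, along a subsequence the right side converges uniformly to a nontrivial linear combination of the functions in Definition 3.1. This combination is nonzero in $L^2(\mu)$. Hence $\|f_{G_n}-f_{G_n^*}\|/m_n$ stays bounded away from zero along the subsequence, contradicting (6).

**Step 4: A cut inequality.** Let $G,G_*\in\mathcal G_k$ be arbitrary, and let $T$ be the union of their expert sets. We claim that every nonempty $S\subsetneq T$ satisfies
$$\mathrm{dist}(S,T\setminus S)^r\,\sup_{x\in\mathcal X}|P_{G,x}(S)-P_{G_*,x}(S)|\lesssim\mathcal S_r(G,G_*).\tag{9}$$

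Otherwise, take a sequence along which the left side is positive and the ratio of the right side to the left tends to zero. Put $\delta_n=\mathrm{dist}(S_n,T_n\setminus S_n)$ and $e_n(x)=Q_{n,x}(S_n)$. Along a subsequence, $e_n/\|e_n\|\to e\ne0$, and the finitely many unit directions from $S_n$ to $T_n\setminus S_n$ converge.

Choose $x_0\in\mathcal X$ such that $e(x_0)\ne0$ and $A(x_0)$ annihilates none of the limiting directions. Almost every $x_0$ will do. For some $c>0$ and large $n$, we have $|e_n(x_0)|\ge c\sup_{\mathcal X}|e_n|$, and the sets $A(x_0)S_n$ and $A(x_0)(T_n\setminus S_n)$ are at least $c\delta_n$ apart.

There is a smooth $\varphi$ equal to $1$ on the first set and $0$ on the second, with $\|\varphi\|_{C^r}=\mathcal O(\delta_n^{-r})$. Testing against it at $x_0$ bounds the ratio away from zero. This proves (9).

**Step 5: The Wasserstein bound.** Take a Euclidean minimum spanning tree of $T$. Deleting an edge $e$ of length $l_e$ splits $T$ into a set $S_e$ and its complement, at distance exactly $l_e$.

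An optimal coupling of $P_{G,x}$ and $P_{G_*,x}$ for the tree metric sends mass exactly $|P_{G,x}(S_e)-P_{G_*,x}(S_e)|$ across $e$ (see Evans and Matsen, 2012). Paths have fewer than $2k$ edges, so
$$W_r(P_{G,x},P_{G_*,x})^r\le(2k)^r\sum_el_e^r\,|P_{G,x}(S_e)-P_{G_*,x}(S_e)|\lesssim\mathcal S_r(G,G_*).$$
This completes (3). The bound (4) follows from (2), (3), Jensen's inequality and $\|g\|\lesssim1+\|g-f_{G_*}\|$. ∎

### A.3 Proof of Theorem 3.3

We use moment matching, as in Heinrich and Kahn (2018). Let $m=k-\ell+1$, fix $\beta_0$ in the interior of $I$, and put $w_i=e^{\beta_0}$ and $z_i=i$ for $i\le m$.

The map $(w,z)\mapsto(\sum_iw_iz_i^l)_{l=0}^{2m-1}$ has an invertible Jacobian at this point, because a nonzero polynomial of degree at most $2m-1$ cannot have $m$ double roots. So some nearby $(w',z')$, with $\log w_i'\in I$, has the same moments up to order $2m-2$ and a different moment of order $2m-1$. The sets $\{z_i\}$ and $\{z_i'\}$ differ, since otherwise the first $m$ moments would force equal weights.

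Let $\eta_1^0,\dots,\eta_\ell^0$ be the given interior points and let $u$ be a unit vector. Give all atoms the same gating slope. Let $G_t$ have experts $\eta_1^0+tz_iu$ with weights $w_i$, and experts $\eta_2^0,\dots,\eta_\ell^0$ with weight $e^{\beta_0}$. Define $G_t'$ in the same way from $(w',z')$.

For small $t>0$, both measures lie in $\mathcal K_\ell(\gamma)$ and $d_H(G_t,G_t')\asymp t$. Their denominators agree, so Taylor's theorem gives $\|f_{G_t}-f_{G_t'}\|\lesssim t^{2m-1}$.

The Kullback–Leibler divergence between the two samples is $n\|f_{G_t}-f_{G_t'}\|^2/(2\nu)$. It is bounded when $t$ is a small multiple of $n^{-1/(4m-2)}$. Le Cam's two-point lemma gives the result. ∎

### A.4 Proof of Corollary 3.4

Constants here may depend on $G_*$. Since $\mathcal D_1(G,G_*)$ is bounded, we may assume that $\epsilon=\|f_G-f_{G_*}\|$ is small.

By (3) with $r=2$, the atoms of $G$ split into nonempty groups $\mathcal A_j$ with $\|\eta_i-\eta_j^*\|^2\lesssim\epsilon$ for $i\in\mathcal A_j$. Put $L_j=\sum_{i\in\mathcal A_j}e^{\beta_{1i}^\top x+\beta_{0i}}$ and $L_j^*=e^{\beta_{1j}^{*\top}x+\beta_{0j}^*}$. By (9),
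$$|L_j/D_G-L_j^*/D_{G_*}|\lesssim\epsilon\quad\text{on }\mathcal X.$$

As $k<2k_*$, some group is a singleton, say $\mathcal A_1$. After a bounded translation of $G$, we have $L_1=L_1^*$. The last display then gives $|D_G-D_{G_*}|\lesssim\epsilon$, and hence $|L_j-L_j^*|\lesssim\epsilon$ for all $j$. Therefore
$$E_j(x)=\sum_{i\in\mathcal A_j}e^{\beta_{0i}}e^{(\beta_{1i}-\beta_{1j}^*)^\top x}-e^{\beta_{0j}^*}$$
satisfies $\|E_j\|\lesssim\epsilon$. By Lemma A.2, its value, gradient and Laplacian at $0$ are $\mathcal O(\epsilon)$. This bounds all gating terms of $\mathcal D_1$ and shows that the groups are the Voronoi cells.

It remains to bound $\|\eta_i-\eta_j^*\|$ when $\mathcal A_j=\{i\}$. Choose finitely many inputs $x$ at which the points $A(x)\eta_l^*$ are distinct, such that the kernels of the matrices $A(x)$ intersect trivially. At each such input, test against a function equal to a coordinate of $z-A(x)\eta_j^*$ near $A(x)\eta_j^*$ and to zero near the other points. This gives $\|A(x)(\eta_i-\eta_j^*)\|\lesssim\mathcal S_2\lesssim\epsilon$, so $\|\eta_i-\eta_j^*\|\lesssim\epsilon$. The rate follows from (2). ∎

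### A.5 Proof of Proposition 4.1

We separate experts by their poles, an idea used by Fefferman (1994). Suppose that
$$\sum_j\sum_{\tau\le r}c_{j\tau}(w)\,\sigma^{(\tau)}(z_j(w))=0,\tag{10}$$
with $c_{j\tau}$ entire and $z_j$ entire and nonconstant. Let $c$ be the nonzero coefficient $c_{1\tau}$ with the largest $\tau$. Call a pole of $\sigma(z_1(w))$ *private* if no other $\sigma(z_j(w))$ has a pole there. Differentiating $\sigma$ raises the order of its poles, so $c$ vanishes at every private pole.

**Reduction for (a) and (b).** Take $A(x)=(x^\top,1)$, $\psi(x,z)=\sigma(z)$ and $s=1$. A nontrivial linear relation extends to $\mathbb R^d$ by analyticity. Discard the experts that do not occur in it, and relabel so that $\|a_1\|$ is maximal. If $\eta_j=\rho_j\eta_1$ with $j\ne1$, the assumptions on $\Omega$ give $0<|\rho_j|<1$.

Restrict to a generic line $x_0+wu$ with $\|u\|=1$. We obtain (10) with $z_j=\alpha_jw+b_j'$ and $\alpha_j=a_j^\top u\ne0$. By genericity, $z_j$ is proportional to $z_1$ only if $\eta_j$ is proportional to $\eta_1$, and $c\not\equiv0$. After multiplying $c$ by an exponential that centers its frequencies,
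$$|c(w)|\le C(1+|w|)^Ce^{\mathrm{diam}(B)|\mathrm{Re}\,w|}.$$
If $N(t)$ counts the zeros of $c$ in $|w|\le t$, Jensen's formula gives
$$\int_1^R\frac{N(t)}t\,dt\le\frac2\pi\,\mathrm{diam}(B)\,R+\mathcal O(\log R).\tag{11}$$

**Part (a).** The poles of $\sigma$ are $i\pi_0m$ with $m$ odd, where $\pi_0\in\{\pi,\pi/2\}$. If $z_j$ is not proportional to $z_1$, its poles lie on a different vertical line.

If $z_j=\rho_jz_1$, the pole with index $m$ is shared only when $\rho_jm$ is an integer. Then $\rho_j$ has an odd denominator, at least $3$, that divides $m$. So the pole is private whenever $m$ avoids the multiples of at most $2k-1$ fixed odd primes. Such $m$ form a periodic set whose proportion among the odd integers is
$$\kappa\ge\prod_{i=1}^{2k-1}\frac{2i}{2i+1}\ge\frac1{\sqrt{4k-1}}.$$
Thus $N(t)\ge\kappa|\alpha_1|t/\pi-\mathcal O(1)$, and (11) gives $|\alpha_1|\le2\sqrt{4k-1}\,\mathrm{diam}(B)$. For $u$ close to $a_1/\|a_1\|$, this contradicts $\|a_1\|\ge4\sqrt k\,\mathrm{diam}(B)$.

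**Part (b).** Let $P(z)=c_1z+c_3z^3$. The poles of $\sigma$ are the points where $P$ is an odd multiple of $i\pi$. The set $\mathrm{Re}\,P=0$ is the union of the imaginary axis and the hyperbola
$$\Gamma=\{s+it:3t^2-s^2=c_1/c_3\}.$$
On $\Gamma$ we have $P=i(8c_3t^3-2c_1t)$. So $\Gamma$ carries at least a constant times $R^3$ poles of modulus at most $R$, for large $R$.

The hyperbola $z_j^{-1}(\Gamma)$ has center $-b_j'/\alpha_j$ and scale $1/|\alpha_j|$. It differs from $z_1^{-1}(\Gamma)$ for $j\ne1$, because $z_j\ne\pm z_1$. A hyperbola meets a line or a different hyperbola in finitely many points. Hence all but finitely many poles on $z_1^{-1}(\Gamma)$ are private, and $N(t)$ grows at least cubically. This contradicts (11).

**Part (c).** Take $A(x)=(x^\top,\|x\|)$, $\psi(x,z)=\sigma(z/\|x\|)$ and $(\phi_1,\phi_2)=(1,\|x\|)$. A linear relation has the form
$$\sum_{j,\tau,\lambda}e^{\lambda^\top x}\,\frac{p_{j\tau\lambda}(x)+\|x\|q_{j\tau\lambda}(x)}{\|x\|^\tau}\,\sigma^{(\tau)}\Big(a_j^\top\frac x{\|x\|}+b_j\Big)=0$$
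with polynomials $p_{j\tau\lambda},q_{j\tau\lambda}$. It extends to the connected set $\mathbb R^d\setminus\{0\}$.

Put $x=t\omega$ with $\|\omega\|=1$. For generic $\omega$, the functions $t^me^{t\lambda^\top\omega}$ are linearly independent. For each $(\lambda,m)$ we therefore get a relation on the sphere,
$$\sum_{j,\tau}\big(p_{j\tau\lambda}^{[m+\tau]}+q_{j\tau\lambda}^{[m+\tau-1]}\big)(\omega)\,\sigma^{(\tau)}(a_j^\top\omega+b_j)=0,$$
where brackets denote homogeneous parts. The two parts have opposite parity, so it suffices to show that each coefficient vanishes on the sphere.

If not, discard and relabel as before, and restrict to a generic great circle with coordinates $\zeta=(\cos w,\sin w)$. We obtain (10) with $z_j=\alpha_j^\top\zeta+b_j$, where $\alpha_j\in\mathbb R^2\setminus\{0\}$, and with $c$ a nonzero trigonometric polynomial. Again $z_j$ is proportional to $z_1$ only if $\eta_j$ is proportional to $\eta_1$.

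For every odd prime $m$, there is a complex $w$ with $z_1(w)=i\pi_0m$. A proportional $z_j$ shares this pole for at most one prime. For any other $z_j$, a shared pole satisfies $\mathrm{Re}\,z_1=\mathrm{Re}\,z_j=0$, which leaves at most one value of $\mathrm{Re}\,\zeta$. The equation $\zeta_1^2+\zeta_2^2=1$ then determines $\mathrm{Im}\,\zeta$ up to sign.

So $c$ has infinitely many zeros modulo $2\pi$, which is impossible. ∎

### A.6 Proof of Theorem 5.1

"Definable" refers to the o-minimal structure of globally subanalytic sets. It contains $\mathbb T$ and the restriction to $\mathbb T$ of any function analytic near $\mathbb T$. We use the following standard facts (van den Dries and Miller, 1996).

- Definable surjections have definable sections.
- A definable set splits into finitely many $C^2$ cells, on each of which a given definable map is $C^2$. A coordinate projection maps each cell diffeomorphically onto an open set.
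- Definable sets have finite definable Whitney stratifications of any finite smoothness.
- Taking closures or definable images does not increase dimension. A definable subset of a definable manifold with empty relative interior has smaller dimension.

**Step 1: Reduction to finite dimensions.** By Lemma A.1, $\mathcal U$ is totally bounded in $L^2(\mu)$. Polynomials are dense there. So there is a finite-dimensional polynomial space $V$ whose orthogonal projection $\Pi$ satisfies $\|\Pi u\|\ge1/2$ on $\mathcal U$.

Put $F(\theta)=\Pi f_\theta$ and $\mathcal Y=F(\mathbb T)$. The set $\mathcal Y$ is compact and definable. Each $y\in\mathcal Y$ comes from a unique function $f^y\in L^2(\mu)$ of the model, and
$$\|y-y'\|\le\|f^y-f^{y'}\|\le2\|y-y'\|.\tag{12}$$
Fix a definable section $\vartheta$ of $F$, so that $f^y=f_{\vartheta(y)}$.

**Step 2: A partition with regular fibers.** We partition $\mathcal Y$ into finitely many definable $C^2$ manifolds $\Sigma$ on which $\vartheta$ is $C^2$, such that for each $\bar y\in\Sigma$,
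$$\mathrm{dist}\big(\theta,F^{-1}(\bar y)\big)\le C_{\bar y}\|F(\theta)-\bar y\|\qquad\text{for all }\theta\in F^{-1}(\Sigma).\tag{13}$$
We construct such a partition of every definable subset of $\mathcal Y$, by induction on its dimension. Points satisfy (13) trivially.

Split the subset into cells on which $\vartheta$ is $C^2$. Let $\Sigma'$ be a cell of dimension $m\ge1$, with coordinate projection $\mathrm{pr}$ to $\mathbb R^m$. Put $H=\mathrm{pr}\circ F$, and take a sufficiently smooth Whitney stratification of $F^{-1}(\Sigma')$.

By Sard's theorem, the critical values of $H$ on the strata form a definable set of dimension less than $m$. Remove from $\Sigma'$ the points projecting into its closure, and call the rest $\Sigma$. The removed set is handled by the induction hypothesis.

Fix $\bar y\in\Sigma$ and a closed ball $U\subset\mathrm{pr}(\Sigma)$ centered at $\bar z=\mathrm{pr}(\bar y)$. The set $E=F^{-1}(\Sigma)\cap H^{-1}(U)$ is compact. For $\theta\in E$, let $T_\theta$ be the tangent space of its stratum.

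There is $c>0$ such that, for all $\theta\in E$, the image under $DH(\theta)$ of the unit ball of $T_\theta$ contains the ball of radius $2c$. Otherwise there are $\theta_n\to\theta$ in $E$, lying in one stratum, and unit vectors $\omega_n\to\omega$, such that $T_{\theta_n}\to T$ and $\omega_n^\top DH(\theta_n)|_{T_{\theta_n}}\to0$. Whitney's condition (a) says that $T\supset T_\theta$. Then $\theta$ is a critical point, a contradiction.

Now let $\theta\in E$ have $H(\theta)$ in the interior of $U$. Choose $\theta'\in E$ minimizing
$$\|H(\theta')-\bar z\|+c\|\theta'-\theta\|.$$
Then $H(\theta')$ is also interior to $U$. If $H(\theta')\ne\bar z$, moving along the stratum decreases the first term at rate $2c$ and increases the second at rate at most $c$. This is impossible, so $F(\theta')=\bar y$ and
$$c\|\theta'-\theta\|\le\|H(\theta)-\bar z\|\lesssim\|F(\theta)-\bar y\|.$$
For the remaining $\theta\in F^{-1}(\Sigma)$, the quantity $\|F(\theta)-\bar y\|$ is bounded below, and (13) holds because $\mathbb T$ is bounded.

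**Step 3: Almost every target is regular.** Put $R_g(y)=\|f^y-g\|^2$. Let $\mathcal O$ be the set of $g$ for which there are a piece $\Sigma$, a point $\bar y\in\Sigma$ and $c\in(0,1)$ such that:

- **(R1)** $R_g(y)-R_g(\bar y)\ge c\|y-\bar y\|^2$ for all $y\in\mathcal Y$.
- **(R2)** Every $y\in\mathcal Y$ with $\|y-\bar y\|\le c$ has a nearest point $y'$ in $\Sigma$ with $R_g(y)-R_g(y')\ge c\|y-y'\|$.

Fix $g_0$ and write $R_0=R_{g_0}$. This function is definable, because $\theta\mapsto\|f_\theta-g_0\|^2$ is analytic. For $g=g_0+v$ with $v\in V$,
$$R_g(y)=R_0(y)-2\langle v,y\rangle+\text{const}.$$

*Proof of (R1).* The function $\Phi(v)=\max_{y\in\mathcal Y}[2\langle v,y\rangle-R_0(y)]$ is convex, Lipschitz and definable. It is therefore $C^2$ near almost every $v$. At such a point, any maximizer $\bar y$ satisfies $2\bar y=\nabla\Phi(v)$, and for some $C>0$,
$$\Phi(v+w)\le\Phi(v)+2\langle w,\bar y\rangle+C\|w\|^2\qquad\text{for all }w\in V.$$
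Since $\Phi(v+w)\ge2\langle v+w,y\rangle-R_0(y)$, we get
$$R_g(y)-R_g(\bar y)\ge2\langle w,y-\bar y\rangle-C\|w\|^2.$$
Taking $w=(y-\bar y)/C$ proves (R1).

*Proof of (R2).* The normal bundle of a piece $\Sigma$ is a definable $C^1$ manifold of dimension $\dim V$. On it, define
$$\Psi(y,\zeta)=\tfrac12\nabla_\Sigma R_0(y)+\zeta.$$
Let $\mathcal M$ be the definable set of pairs $(y,\zeta)$ such that $y$ minimizes $R_0-2\langle\Psi(y,\zeta),\cdot\rangle$ over $\mathcal Y$. The set $\mathcal M\setminus\mathrm{int}\,\mathcal M$ has empty interior, so its image under $\Psi$ is Lebesgue-null. Take $v$ outside these finitely many images.

Let $\Sigma$ be the piece containing $\bar y$, and let $N_y$ be the projection onto its normal space at $y$. The first-order condition on $\Sigma$ gives $v=\Psi(\bar y,N_{\bar y}v)$. Hence $(\bar y,N_{\bar y}v)$ is interior to $\mathcal M$. So there is $c>0$ such that $(y',N_{y'}v+w)\in\mathcal M$ for all $y'\in\Sigma$ near $\bar y$ and all $w$ normal at $y'$ with $\|w\|\le c$.

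Since $\Sigma$ is locally closed, each $y\in\mathcal Y$ close to $\bar y$ has a nearest point $y'\in\Sigma$. This point is close to $\bar y$, and $y-y'$ is normal at $y'$. The definition of $\mathcal M$ gives
$$R_0(y)-R_0(y')\ge2\langle\Psi(y',N_{y'}v+w),y-y'\rangle=2\langle v+w,y-y'\rangle.$$
Taking $w$ of length $c$ along $y-y'$ proves (R2), after decreasing $c$.

**Step 4: $\mathcal O$ is open.** Let $g\in\mathcal O$ and let $g'$ be close to $g$. The difference $R_{g'}-R_g$ equals $-2\langle g'-g,f^y\rangle$ plus a constant. By (12), it is $4\|g'-g\|$-Lipschitz on $\mathcal Y$. Its first two derivatives along $\Sigma$ are $\mathcal O(\|g'-g\|)$ near $\bar y$.

By (R1), the minimizers of $R_{g'}$ are close to $\bar y$, and $R_{g'}$ exceeds its minimum by a positive amount outside a fixed small neighborhood of $\bar y$. The inequality in (R2) persists with $c/2$, so the minimizers lie on $\Sigma$.

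In a chart of $\Sigma$, the Hessian of $R_g$ at $\bar y$ is positive definite by (R1). So $R_{g'}$ is strongly convex on a fixed coordinate ball. It therefore has a unique minimizer, with quadratic growth along $\Sigma$. Adding the inequality in (R2) extends this growth to a neighborhood in $\mathcal Y$, and the positive gap extends it to all of $\mathcal Y$. Thus $g'\in\mathcal O$.

**Step 5: The estimator.** Let $g\in\mathcal O$. By (R1), $\overline{\mathcal G}(g)=F^{-1}(\bar y)$, which proves (a).

Put $\hat y=F(\widehat G_n)$. By (1) and (12),
$$R_g(\hat y)-R_g(y)\le2Z_n\|\hat y-y\|\qquad\text{for all }y\in\mathcal Y.\tag{14}$$
Taking $y=\bar y$ and using (R1) gives
$$\|\hat y-\bar y\|\le2Z_n/c,\qquad R_g(\hat y)-R_g(\bar y)\le4Z_n^2/c.$$

Suppose that $Z_n<c^2/2$. Then (R2) applies to $\hat y$, and (14) gives $c\|\hat y-y'\|\le2Z_n\|\hat y-y'\|$. As $2Z_n<c$, this forces $\hat y=y'\in\Sigma$. Now (13) yields
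$$\rho\big(\widehat G_n,\overline{\mathcal G}(g)\big)\le2C_{\bar y}Z_n/c.$$
If instead $Z_n\ge c^2/2$, then $\rho\le1\le2Z_n/c^2$. Squaring and taking expectations proves (b).

Finally, with probability tending to one, $\hat y$ is a least squares estimator within a fixed chart of $\Sigma$ around $\bar y$, and it is consistent. If $\Sigma$ has dimension zero, (c) is immediate. Otherwise, the squared loss in that chart is differentiable and Lipschitz with a square-integrable constant, and its expectation has a positive definite Hessian at $\bar y$. Under these conditions, the estimator is asymptotically normal at rate $\sqrt n$ (van der Vaart, 1998, Theorem 5.23). The delta method applied to $y\mapsto f^y$ proves (c). ∎

## B. Identifiability of the Softmax Gating Mixture of Experts

Two examples explain why Section 3 departs from NHR's formulation. In both, $G_*$ has $k_*$ distinct experts and $\Theta$ is large enough to contain the atoms used.

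**Gating parameters are not identifiable when $k\ge2k_*$.** Replace each atom of $G_*$ by two atoms with the same expert, half the weight, and slopes $\beta_{1j}^*\pm u$, where $u\ne0$. The numerator and denominator of $f_{G_*}$ are both multiplied by $\cosh(u^\top x)$. So the resulting $G$ has $f_G=f_{G_*}$, while $\inf_t\mathcal D_1(G^t,G_*)>0$.

**Strong identifiability does not identify the experts.** Let $d=q=1$ and $h(x,\eta)=\mathrm{sigmoid}(x+\eta)$. Distinct experts have disjoint infinite sets of poles. By the argument following (10), the functions $x^\alpha\partial_\eta^\tau h(x,\eta_j)$ are linearly independent. So $h$ is strongly identifiable in the sense of NHR.

Choose $\eta_1\ne\eta_2$ with $e^{\eta_1}+e^{\eta_2}=2e^{\eta_1^*}$, and put $U(x)=2(1+e^{x+\eta_1^*})$. Then
$$\sum_{i=1}^2(1+e^{x+\eta_i})=U(x),\qquad\sum_{i=1}^2(1+e^{x+\eta_i})\,h(x,\eta_i)=U(x)\,h(x,\eta_1^*).$$
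Multiplying the numerator and denominator of $f_{G_*}$ by $U$ therefore represents $f_{G_*}$ with $2k_*+2$ atoms, none of which uses the expert $\eta_1^*$. The second identity is a linear relation with exponential coefficients, which is the kind of relation that Definition 3.1 rules out.
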